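# Global Convergence of Full LOLA with Step Sizes Chosen in Advance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a minmax problem, one player lowers a function that the other raises. Without convexity or concavity, a basic requirement on an algorithm is that it approach a stationary point. Chinchilla [1] proposed Full LOLA, a version of Learning with Opponent Learning Awareness [2] in which the minimizer differentiates through the maximizer's next step. The main theorem of [1] states that all its limit points are stationary. We show that this is false, and that a stronger conclusion holds for a broad class of problems once the step sizes may be negative.

Gradient dynamics with positive steps can be trapped in cycles [3, 4]. Their convergence theorems therefore assume additional structure, such as a weak Minty condition [5] or regularity of the inner problem [6].

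The methods that avoid such structure make decisions based on what they observe. They follow a curve using second derivatives, under nondegeneracy assumptions [7]. They test progress and restart at random points, assuming nondegenerate stationary points [8]. Or they search finer and finer grids [9].

The closest work to ours is by Shugart and Altschuler [10]. They make gradient descent ascent converge using only a predetermined schedule with negative steps. Their global results cover quadratic and convex-concave problems, and beyond these they point out local convergence.

**Statement of Contributions:** Section 2 disproves the three theorems of [1] and shows that no rule for choosing small positive steps can repair them. Section 3 constructs a random schedule that is drawn before the algorithm starts. Section 4 proves that Full LOLA with this schedule converges almost surely to a single stationary point, from every initial point. This holds for every real analytic function satisfying a global smoothness and coercivity condition, even if its stationary points are degenerate or not isolated. The iteration uses no restarts, comparisons or line searches. The theorem also applies to plain gradient descent ascent, so it carries the approach of [10] to nonconvex-nonconcave problems. For generic functions scalar step sizes suffice, and a second schedule selects a strict local minmax. Proofs are in the Appendix.

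The use of opposite steps to lower the gradient norm comes from [10]. Random exploration followed by local capture is a familiar scheme, used for stochastic gradient descent in [11]. The new difficulty is that our steps cannot leave the directions supplied by the gradient, and that the schedule cannot tell when exploration has succeeded.

**Notation:** We write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, with $n,m\ge1$ and $d=n+m$. A prime denotes transposition. We set

$$a=\nabla_xf,\quad b=\nabla_yf,\quad g=(a,b),\quad F=(a,-b),\quad r=\|g\|,\quad H=\nabla^2f .$$

The blocks of $H$ are $H_{xx},H_{xy},H_{yx},H_{yy}$. The matrix $\Pi$ projects onto the $x$ coordinates, and $e_1,\dots,e_d$ is the standard basis.

## 2 Problem statement

We consider $\min_x\max_y f(x,y)$. A point is *stationary* if $g=0$. It is a *strict local minmax* [12] if, in addition, $H_{yy}\prec0$ and $H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}\succ0$.

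Given step sizes $\alpha,\beta$ and positive definite scaling matrices $A,B$, put $P=\alpha A^{-1}$ and $Q=\beta B^{-1}$. One step of Full LOLA is

$$x^+=x-P\,\nabla_x\big[f\big(x,\,y+Q\,b(x,y)\big)\big],\qquad y^+=y+Q\,b(x^+,y).\tag{1}$$

When $A$ and $B$ are identity matrices, we call this the step $(\alpha,\beta)$.

### 2.1 Assumptions

**Assumption 1** *The function $f$ is twice differentiable, $H$ is bounded and Lipschitz, and there are $\mu,\nu>0$ such that $z'F(z)\ge\mu\|z\|^2-\nu$ for all $z$.* □

For example, one can add $\lambda(\|x\|^2-\|y\|^2)$, with any $\lambda>0$, to any function with bounded derivatives of orders one to three. Assumption 1 implies that $r$ is comparable to $\|z\|$ for large $z$. By Brouwer's theorem, the stationary set is nonempty and compact.

**Assumption 2** *There are $c_0,\varepsilon_0>0$ and $\theta<2$ such that $\|Hg\|\ge c_0r^\theta$ whenever $r\le\varepsilon_0$.* □

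The Łojasiewicz inequality states that a $C^1$ subanalytic function $\psi$ satisfies $\|\nabla\psi\|\ge c|\psi-\psi(z^*)|^\kappa$ near each point $z^*$, for some $c>0$ and $\kappa<1$ [13]. Apply it to $\psi=r^2/2$, whose gradient is $Hg$. By compactness, Assumption 2 follows from Assumption 1 for **every real analytic or semialgebraic $f$**. It also holds, with $\theta=1$, if $H$ is invertible at all stationary points.

### 2.2 Positive step sizes

**Proposition 1 (Counterexample)** *Let $f(x,y)=xy-x^2$, $A=2$, $B=1$ and $\alpha=\beta=1$. The hypotheses of Theorems 1, 2 and 3 of [1] hold. Nevertheless, every sequence starting outside the origin is bounded and has no stationary limit point.* □

This function is a known difficult case for gradient descent ascent [14]. The proofs in [1] need the change of $f$ over one step to tend to zero, but no monotone quantity forces this. The obstruction remains under our assumptions and with adaptive steps.

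**Proposition 2 (Negative steps are needed)** *There are a smooth $f$ on $\mathbb R^2$ satisfying Assumptions 1 and 2, and $h_0>0$, with the following property. If $P,Q\in[0,h_0]$ are chosen at each step by any rule, then $\inf_k r(z^k)>0$ for every nonstationary $z^0$.* □

## 3 Obtaining step sizes

### 3.1 A cycle that lowers the gradient norm

The *cycle of size $h$* consists of the four steps

$$(h,h),\qquad(-h,-h),\qquad(\sqrt2h,0),\qquad(-\sqrt2h,0).$$

**Proposition 3 (Effect of a cycle)** *Under Assumption 1, for $0<h\le1$ the cycle maps $z$ to*

$$z-h^2DHg+O\big(h^3r(1+r)\big),\qquad D=\operatorname{diag}(3I_n,I_m).\qquad\square$$

Thus the cycle approximates a scaled gradient step on $r^2/2$. Cycles alone can stop at a local minimum of $r$ where $r>0$, so the schedule needs two further phases.

### 3.2 The schedule

A *random step* draws $\alpha,\beta$ uniformly from $[-1,1]$. It takes $A^{-1},B^{-1}$ diagonal, with diagonal entries uniform in $\{1,2\}$. All draws are independent.

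The schedule consists of rounds $j=j_0,j_0+1,\dots$, where $j_0\ge2$. Round $j$ uses $\ell=\ell_j=\lceil\log j\rceil$ and $h=h_j=2^{-\ell^3}$, and has three phases.

1. **Return.** Take $\ell^2/h$ steps $(h,h)$.
2. **Explore.** Draw $G\ge1$ with $\Pr(G=s)=2^{-s}$, and take $\min(G,\ell)$ random steps.
3. **Settle.** Run $h^{-3}$ cycles of size $h$.

The *scalar schedule* is the same, except that $A$ and $B$ are always identity matrices. It does not depend on the dimension. Neither schedule refers to $f$ or to the iterates.

## 4 Asymptotic convergence

**Theorem 1 (Global convergence)** *Let $f$ satisfy Assumption 1 and let $z^0$ be any point. Run (1) with the schedule of Section 3.2, with $j_0$ above a threshold depending only on the constants of Assumption 1, $r(0)$ and $\|z^0\|$.*

*(i) Almost surely, $\{z^k\}$ has a stationary limit point.*

*(ii) If Assumption 2 holds, then almost surely the whole sequence converges to a stationary point. Moreover,*

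$$\|\nabla f(z^k)\|\le k^{-1/7}\qquad\text{for all }k\ge K,$$

*where the random index $K$ has finite moments of every order.* □

The condition on $j_0$ is a small step size condition. The constants of Assumption 2 need not be known. The law of $K$ depends on $f$, and we claim no polynomial bound on it. Exponential query lower bounds are known for the box-constrained problem [15].

**Remark 1 (Other iterations)** *Theorem 1 also holds for simultaneous gradient descent ascent, $z^+=z+(-Pa,Qb)$, with the cycle $(h,-h),(-h,h)$ of [10]. It holds as well for the linearized LOLA of [1], in which $x^+=x-P(a+H_{xy}Qb)$, with the cycle $(h,h),(-h,-h)$. The proof uses the iteration only through its continuity, Lemma 1 and Proposition 3. Both variants have these properties, with $D=I$.* □

Polyhedral constraints can be handled by a variant of Mangasarian's unconstrained Lagrangian [16]. Let $\mathcal X=\{x:p_i'x\le1\ \forall i\}$ and $\mathcal Y=\{y:q_j'y\le1\ \forall j\}$ be bounded polytopes. Let $f_0$ be analytic near $\mathcal X\times\mathcal Y$, and smooth with compact support elsewhere. Define

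$$\phi(t)=\int_0^t\frac{s^3\,ds}{1+s^2},\qquad\Gamma(c,\lambda)=\phi((\lambda+c)_+)-\phi(\lambda)-\phi((\lambda-M)_+),$$

$$f=f_0(x,y)+\sum_i\Gamma(p_i'x-1,\lambda_i)-\sum_j\Gamma(q_j'y-1,\eta_j).$$

The minimizer controls $(x,\eta)$ and the maximizer controls $(y,\lambda)$.

**Corollary 1 (Constraints)** *For large $M$, Theorem 1(ii) applies to this $f$. The limit of $(x^k,y^k)$ lies in $\mathcal X\times\mathcal Y$ and satisfies the first order conditions of $\min_{\mathcal X}\max_{\mathcal Y}f_0$.* □

The scaling matrices can be dropped for generic functions.

**Definition 1 (Regular function)** *We call $f$ regular if the following hold.*

*(R1) At every stationary point, $H$ and $H_{yy}$ are invertible, and only $\{0\}$ and $\mathbb R^d$ are invariant under both $H$ and $\Pi$.*

*(R2) Any two nonstationary points are joined by finitely many arcs of the flows of $(a,0)$ and $(0,b)$, run in either direction.* □

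**Proposition 4 (Regularity is generic)** *Let $f\in C^\infty$ satisfy Assumption 1. For Lebesgue almost every polynomial $\pi$ of degree at most $2d+1$, the function $f+e^{-\|z\|^2}\pi$ is regular and satisfies Assumption 1.* □

This is an analogue of Lobry's theorem on generic pairs of vector fields [17]. It needs its own proof because our two fields come from a single function.

**Theorem 2 (Scalar step sizes)** *If $f$ is regular and satisfies Assumption 1, both conclusions of Theorem 1 hold for the scalar schedule.* □

The limit in these theorems may be any stationary point. Our last result is a global replacement for the Capture Theorem of [1], with step sizes that do not decrease.

**Theorem 3 (Global capture)** *Let $f$ be regular, satisfy Assumption 1 and have a strict local minmax. Choose $\tau>0$ small enough, then $h>0$ small enough, then $N$ large enough. Repeat the following round independently: take $d$ steps $(\alpha,\beta)$ drawn uniformly from $[-h,h]^2$, and then, with probability $1/2$, take $N$ steps $(\tau h,h)$. From every nonstationary point, the iterates converge almost surely, at a linear rate, to a strict local minmax.* □

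The method of [8] reaches a larger class of local minmax points under weaker hypotheses. The contribution of Theorem 3 is that it needs no restarts or function comparisons.

## 5 Conclusion

Full LOLA can fail under every rule with small positive steps, but one predetermined schedule with steps of both signs makes it converge globally. We do not know whether Assumption 2 can be removed from Theorem 1(ii), or whether scalar steps suffice for all analytic functions satisfying Assumption 1. The projected iteration of [1] on general convex sets is not covered.

## Appendix - Proofs of Theorems

The constants $C$ and those in $O(\cdot)$ depend only on the constants of Assumption 1 and on $r(0)$. Where Assumption 2 is used, $C$ and $c>0$ may also depend on its constants. In the proofs of Corollary 1 and Theorem 3, constants may depend on the problem data.

**Lemma 1 (One step)** *Under Assumption 1, if $\|P\|,\|Q\|\le s\le2$, then $z^+=z+(-Pa,Qb)+O(s^2r)$. Consequently $\|z^+-z\|\le Csr$ and $|r(z^+)-r(z)|\le Csr$.* □

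*Proof.* The gradient in (1) equals

$$a(x,y+Qb)+H_{xy}(x,y)\,Q\,b(x,y+Qb).\tag{2}$$

Since $H$ is bounded, this is $a+O(sr)$. Hence $x^+-x=O(sr)$ and $b(x^+,y)=b+O(sr)$. ■

**Proposition 1 (Counterexample)**

*Proof.* The Lipschitz constants $L_x=2.3$ and $L_y=1.1$ are admissible. They satisfy the conditions $2/(L_x\sqrt{1+BL_y^2})>1/A$ and $2/L_y>1/B$ of [1, Theorem 1].

The anticipated cost is $f(x,y+x)=xy$, so the iteration is $x^+=x-y/2$, $y^+=y+x^+$. Therefore

$$f(x^+,y^+)-f(x,y+x)=-y^2/2,\qquad f(x^+,y^+)-f(x^+,y)=(x^+)^2 .$$

Outside the origin, this is a full descent ascent sequence in the sense of [1]. Both differences equal their first order predictions, so unit steps pass both Armijo tests of [1, Algorithm 1].

The origin is the only stationary point. It is a local minmax, because $f(0,y)=0$ and $\max_{|y|\le\delta}f(x,y)=\delta|x|-x^2\ge0$ for $|x|\le\delta$. However, direct substitution shows that the iteration preserves the positive definite form $2x^2-xy+y^2$. ■

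**Proposition 2 (Negative steps are needed)**

*Proof.* In polar coordinates let $f=\frac12\rho^2\cos(2\vartheta+\chi(\rho))$, where $\chi$ is smooth, equals $\pi$ on $[0,1]$ and vanishes on $[2,\infty)$. Then $f=(y^2-x^2)/2$ for $\rho\le1$ and $f=(x^2-y^2)/2$ for $\rho\ge2$. If $\rho>0$ and $\partial_\vartheta f=0$, then $\partial_\rho f=\pm\rho$. So the origin is the only stationary point, and both assumptions hold.

By Lemma 1, choose $h_0\le1$ so that $r(z^+)\ge r(z)/2$. For $\rho\le1/4$ we have $x^+=(1+P)x$ and $y^+=(1+Q)y$, so $r$ does not decrease. For $\rho\ge1/4$, $r$ is bounded below by some $r_*>0$. Hence $r(z^k)\ge\min(r(z^0),r_*/2)$. ■

**Proposition 3 (Effect of a cycle)**

*Proof.* Fix $|\alpha|,|\beta|\le2$. By (2) and the Lipschitz continuity of $H$, the step $(h\alpha,h\beta)$ maps $z$ to $z+hV+h^2W+O(|h|^3r(1+r))$, where

$$V=(-\alpha a,\ \beta b),\qquad W=-\alpha\beta\,(2H_{xy}b,\ H_{yx}a).$$

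Let $V_z$ be the Jacobian of $V$. At the new point, $V$ has changed by $hV_zV+O(h^2r(1+r))$ and $W$ by $O(hr(1+r))$. So this step followed by its opposite gives $z+h^2(2W-V_zV)+O(h^3r(1+r))$, where

$$2W-V_zV=-\big(\alpha^2H_{xx}a+3\alpha\beta H_{xy}b,\ \ \alpha\beta H_{yx}a+\beta^2H_{yy}b\big).$$

Adding the cases $(\alpha,\beta)=(1,1)$ and $(\sqrt2,0)$ gives $-DHg$. The second pair starts within $O(hr)$ of $z$, which affects only the remainder.

For Remark 1, gradient descent ascent has $V=-g$ and $W=0$. Linearized LOLA has $V=(-a,b)$ and $W=-(H_{xy}b,H_{yx}a)$. In both cases $2W-V_zV=-Hg$. ■

**Lemma 2 (Settling)** *Run $h^{-3}$ cycles of a sufficiently small size $h$, starting from a point where $r=r_0$.*

*(a) If $r_0\le h^{-1/5}$, then $r\le2r_0$ after every cycle.*

*(b) Under Assumption 2, taken without loss of generality with $1<\theta<2$ and $\varepsilon_0\le1$, there is $\gamma>0$ with the following property. If $r_0\le\varepsilon_0/2$, then $r\le\sqrt h$ at the end, and all iterates lie within $C(r_0^{2-\theta}+h^\gamma)$ of the start.* □

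*Proof.* Put $\psi=r^2/2$ and $w=\nabla\psi=Hg$. A cycle moves the point by $\delta=-h^2Dw+e$, with $\|e\|\le Ch^3r(1+r)$. On the segment between its endpoints, $w$ is Lipschitz with constant $C(1+r)$. Thus

$$\psi^+\le\psi-h^2\|w\|^2+\|w\|\|e\|+C(1+r)\big(h^4\|w\|^2+\|e\|^2\big).$$

Suppose $r\le2h^{-1/5}$. Using $\|w\|\|e\|\le h^2\|w\|^2/4+\|e\|^2/h^2$, we get for small $h$

$$\psi^+\le\psi-\tfrac12h^2\|w\|^2+2\|e\|^2/h^2\le(1+h^3)\psi-\tfrac12h^2\|w\|^2.\tag{3}$$

Since $(1+h^3)^{h^{-3}}<4$, induction proves (a).

For (b) we adapt the Łojasiewicz length estimate [18]. By (a), Assumption 2 applies at the start of every cycle. Choose $\sigma\in(1/2,1)$ with $2\sigma(\theta-1)<1$.

While $r>h^\sigma$, we have $\|w\|\ge c_0r^2\ge c_0h^\sigma r$, so $\|e\|\le Ch^{3-\sigma}\|w\|$. For small $h$ this gives $\psi-\psi^+\ge h^2\|w\|^2/4$ and $\|\delta\|\le4h^2\|w\|$. Now use $\|w\|\ge c\psi^{\theta/2}$, the convexity of $t^{1-\theta}$ and the concavity of $t^{1-\theta/2}$:

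$$(\psi^+)^{1-\theta}-\psi^{1-\theta}\ge ch^2,\qquad\psi^{1-\theta/2}-(\psi^+)^{1-\theta/2}\ge c\|\delta\|.$$

As long as $r>h^\sigma$, we have $\psi^{1-\theta}\le Ch^{-2\sigma(\theta-1)}=o(1/h)$. The first inequality therefore forces $r\le h^\sigma$ within $h^{-3}$ cycles. The second bounds the displacement up to that time by $Cr_0^{2-\theta}$.

Over the remaining cycles, (a) gives $r\le2h^\sigma\le\sqrt h$. Summing (3) gives $\sum h^2\|w\|^2\le Ch^{2\sigma}$. By Cauchy–Schwarz, $\sum h^2\|w\|\le Ch^{\sigma-1/2}$, and also $\sum\|e\|\le Ch^\sigma$. Iterates inside a cycle are within $Ch$ of its start. Take $\gamma=\sigma-1/2$. ■

The next lemma shows that gradient directions suffice for exploration, with no genericity assumption.

**Lemma 3 (Reachability)** *Under Assumption 1, let $S$ be the closure of the set of points reachable from a given point by finitely many steps in the support of the random step. Then $S$ contains a stationary point.* □

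*Proof.* By continuity, every such step maps $S$ into $S$. For $i\le n$ and $|s|\le1$, take $Q=0$ and use $P=-s(I+e_ie_i')$ followed by $P=sI$. By Lemma 1, this maps $z$ to $z+sg_ie_i+O(s^2r)$. The $y$ coordinates are treated likewise, with $P=0$. By the convergence of Euler's method, $S$ is invariant in both time directions under the flow $\Phi^i$ of each field $g_ie_i$. These flows are complete because $g$ is Lipschitz.

For $u\in S$, let $\mathcal O(u)\subset S$ be the set of points joined to $u$ by finitely many arcs of these flows. Let $I(u)$ be the set of indices $i$ for which $g_i$ does not vanish identically on $\mathcal O(u)$. Write $\mathbb R^J$ for the span of the $e_i$ with $i\in J$. Then $\mathcal O(u)\subset u+\mathbb R^{I(u)}$.

We claim that $\mathcal O(u)$ contains a neighborhood of $u$ in this affine space. Call $J$ *free at* $v\in\mathcal O(u)$ if $\mathcal O(u)$ contains a neighborhood of $v$ in $v+\mathbb R^J$. The empty set is free everywhere.

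Suppose that $J$ is free at $v$ and $g_i(v)\ne0$. Near $v$, the trajectories of $\Phi^i$ fill the segments parallel to $e_i$, so $J\cup\{i\}$ is free at $v$. It is also free at $\Phi^i_t(v)$, because $\Phi^i_t$ is a homeomorphism of $v+\mathbb R^{J\cup\{i\}}$ that preserves $\mathcal O(u)$.

Now follow a closed chain of nonconstant arcs, based at $u$, that uses every $\Phi^i$ with $i\in I(u)$. Such a chain exists because arcs can be retraced. On returning, $I(u)$ is free at $u$, which proves the claim.

Choose $u\in S$ with $I=I(u)$ of smallest cardinality, and let $E\subset S$ be the closure of $\mathcal O(u)$. The set $E$ is invariant under the flows, and $g_i=0$ on $E$ for $i\notin I$. Hence $I(v)\subset I$ for $v\in E$, with equality by minimality. By the claim, $E$ is open in $u+\mathbb R^I$. It is also closed, so $E=u+\mathbb R^I$.

If $I$ is empty, $u$ is stationary. Otherwise, on $E$ we have $\sum_{i\in I}v_iF_i(v)=v'F(v)>0$ for large $v$. Brouwer's theorem gives a point of $E$ where $F_i=0$ for all $i\in I$. That point is stationary. ■

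**Theorem 1 (Global convergence)**

*Proof.* *Confinement.* For small $h$, Lemma 1 and Assumption 1 show that a step $(h,h)$ satisfies

$$\|z^+\|^2\le\|z\|^2-2h\,z'F+Ch^2(1+\|z\|^2)\le(1-\mu h)\|z\|^2+(2\nu+1)h.\tag{4}$$

So a return phase that starts at $z$ ends at squared norm at most $e^{-\mu\ell^2}\|z\|^2+(2\nu+1)/\mu$. Let $\mathcal B$ be the closed ball about the origin with squared radius $1+(2\nu+1)/\mu$. For large $j_0$, the first return phase ends in $\mathcal B$.

Suppose the return phase of round $j$ ends in $\mathcal B$. By Lemma 1, exploration ends with $r\le C^\ell\le h^{-1/5}$. By Lemma 2(a), the round ends with $\|z\|\le C_1^\ell$, where $C_1$ does not depend on $j$. Since $e^{-\mu\ell^2}C_1^{2\ell}\le1$ for large $\ell$, the next return phase also ends in $\mathcal B$. By induction, every exploration starts in $\mathcal B$.

*Exploration.* Fix $\varepsilon>0$. By Lemma 3, each point of $\mathcal B$ has a finite sequence of steps in the support that leads into the open set $\{r<\varepsilon\}$. Nearby sequences do the same from nearby points, and they have positive probability. Cover $\mathcal B$ by finitely many such neighborhoods. We obtain $p>0$ such that, in every sufficiently late round, exploration ends in $\{r<\varepsilon\}$ with conditional probability at least $p$ given the past.

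This event therefore occurs infinitely often almost surely. Let $\varepsilon$ run through a sequence tending to zero. Since the sublevel sets of $r$ are compact, (i) follows.

*Capture.* Call a round *successful* if its exploration ends with $r<\varepsilon_0/2$. Suppose that round $j$ is successful and $j$ is large. By Lemma 2(b), it ends with $r\le\sqrt{h_j}$. By Lemma 1, throughout the first two phases of round $j+1$, both $r$ and the displacement are at most

$$e^{C\ell_{j+1}^2}\sqrt{h_j}=h_j^{1/2-o(1)}.$$

So round $j+1$ is successful too. By Lemmas 1 and 2, all its iterates satisfy $r\le h_j^{1/2-o(1)}$. They also lie within $Ch_j^\kappa$ of the start of the round, for a fixed $\kappa>0$.

Fix $j_1$ beyond which these estimates hold, and let $J\ge j_1$ be the first successful round from $j_1$ on. The exploration estimate shows that $J$ has a geometric tail. All later rounds are successful. Since $\sum_jh_j^\kappa<\infty$, the sequence $\{z^k\}$ is Cauchy. Its limit is stationary because $r\to0$.

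*Rate.* An iterate in round $j+1$ has index $k\le6jh_{j+1}^{-3}=h_j^{-3-o(1)}$. Since $3/7<1/2$, enlarging $j_1$ gives $r(z^k)\le k^{-1/7}$ in all rounds after $J$. The first such index is at most $\exp(O(\log^3J))$, which has finite moments of every order. ■

**Corollary 1 (Constraints)**

*Proof.* Write $\dot\phi(s)=s^3/(1+s^2)$. The functions $\phi(s)$ and $\phi(s_+)$ are $C^3$ with bounded second and third derivatives, so $H$ is bounded and Lipschitz.

Put $t=p_i'x$ and $\lambda=\lambda_i$. Since $\dot\phi(s)=s+O(1)$, constraint $i$ contributes to $z'F$ the amount

$$(t-\lambda)(t+\lambda)_++\lambda^2+\lambda_+^2+O(|t|+|\lambda|).$$

The quadratic part is $t^2+\lambda_+^2$ if $t+\lambda>0$, and $\lambda^2+\lambda_+^2$ otherwise. In both cases it is at least $(\lambda^2+t_+^2)/2$. Because $\mathcal X$ is bounded, $\sum_i(p_i'x)_+^2\ge c\|x\|^2$. The terms in $(y,\eta)$ are symmetric, so Assumption 1 holds.

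At a stationary point put $c_i=p_i'x-1$ and $u_i=\dot\phi((\lambda_i+c_i)_+)\ge0$. Then

$$u_i=\dot\phi(\lambda_i)+\dot\phi((\lambda_i-M)_+),\qquad\nabla_xf_0+\sum_iu_ip_i=0 .$$

The function $\dot\phi$ is odd and strictly increasing, so $\lambda_i\ge0$. If $\lambda_i=0$, then $u_i=0$ and $c_i\le0$. If $\lambda_i>0$, then $c_i\ge0$, with equality when $\lambda_i\le M$.

Multiplying the second equation by $x$ gives $\sum_iu_i\le\sup|x'\nabla_xf_0|$. When $\dot\phi(M)$ exceeds this supremum, every $\lambda_i$ is below $M$. So $x$ is feasible and satisfies the first order conditions with multipliers $u_i$. The same argument applies to $y$.

Finally, $f_0$ is analytic near these points and $\dot\phi$ is semialgebraic. Hence $r^2$ is subanalytic near the stationary set, and Assumption 2 holds. ■

**Proposition 4 (Regularity is generic)**

*Proof.* The perturbation has bounded derivatives, so it preserves Assumption 1. Consider the space of jets of order $2d+1$, that is, the possible values of all derivatives up to that order at a point. Call a set of jets *thin* if it lies in countably many submanifolds of codimension greater than $d$.

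For fixed $z$, the map from $\pi$ to the jet of the perturbed function at $z$ is an affine bijection. So the pairs $(z,\pi)$ whose jet lies in a given thin set are contained in countably many submanifolds of dimension smaller than that of the space of polynomials. Their projection to that space is null. It therefore suffices to show that regularity holds when a certain thin set is avoided.

*(R1).* The jets with $g=0$ and $H$ in a proper algebraic set are thin. The conditions $\det H=0$ and $\det H_{yy}=0$ define such sets. A third algebraic condition is that products of at most $d^2$ factors $H,\Pi$ fail to span all matrices.

To see that it is proper, take a unit vector $v_1$ with nonzero $x$ and $y$ parts. Complete it to an orthonormal basis with $v_i'\Pi v_1\ne0$ for all $i$, and let $H$ have distinct eigenvalues in this basis. The algebra generated by $H$ and $\Pi$ contains every $v_iv_i'$. Hence it contains every $v_iv_1'$ and $v_1v_i'$, and so all matrices. Thus (R1) holds outside a thin set.

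*(R2).* Let $X=(a,0)$, $W_0=Y=(0,b)$, and let $W_k=[X,W_{k-1}]$ be the iterated Lie brackets. Let $\Theta$ be the symmetric tensor of derivatives of $f$ of order $k+1$. By induction, for $k\ge1$,

$$W_k=\big(-\Theta(X^{k-1},Y,\cdot)|_x,\ \ \Theta(X^k,\cdot)|_y\big)+\text{terms involving derivatives of order at most }k .$$

Here $X^k$ stands for $k$ copies of $X$.

Suppose $a\ne0$ and $b\ne0$, and use bases of the two blocks that begin with $X$ and $Y$. The entries of $\Theta$ in the display are distinct, except that $\Theta(X^k,Y)$ occurs once in each block, with opposite signs. So the leading term ranges over the whole hyperplane $g^\perp$, which does not contain $X$.

It follows that varying $\Theta$ moves $W_k$ arbitrarily modulo $X$, without changing $W_1,\dots,W_{k-1}$. The map from jets to $(W_1,\dots,W_{2d})$ modulo $X$ is therefore locally a submersion onto the $(d-1)\times2d$ matrices. The matrices of deficient rank have codimension $d+2$. So, outside a thin set, the brackets span $\mathbb R^d$ wherever $a\ne0$ and $b\ne0$.

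If $a\ne0$, the $y$ part of $W_k$ is the $k$th derivative of $b$ along the flow of $X$, and its leading term is arbitrary. The jets for which these derivatives all vanish for $1\le k\le2d$ have codimension $2dm>d$. The same holds with the players exchanged. Thus, for almost every $\pi$, every nonstationary point is joined by an arc to a point where the brackets span $\mathbb R^d$.

The Chow–Rashevskii theorem [19] states that the orbit of such a point under the flows contains a neighborhood of it. Hence all nonstationary orbits are open. The stationary set is finite by (R1), and $d\ge2$, so its complement is connected. The complement is therefore a single orbit. ■

**Theorem 2 (Scalar step sizes)**

*Proof.* Assumption 2 follows from (R1). The steps $(-s,0)$ and $(0,s)$ are Euler steps for $(a,0)$ and $(0,b)$. By (R2), the points reachable from a nonstationary point are dense in $\mathbb R^d$. This gives the conclusion of Lemma 3, which is the only place where the scaling matrices were used. ■

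**Theorem 3 (Global capture)**

*Proof.* There are finitely many stationary points. Call the strict local minmax points *good* and the others *bad*. Take $h$ so small that every step changes $r$ by a factor in $[1/2,2]$. The points at the starts of the rounds then form a Markov chain on $\{r>0\}$, along which $\log r$ has bounded increments. Let $\Delta(z)$ be the expected increment from $z$.

*Linearization.* At a stationary point $z^*$, formula (2) shows that the step $(\alpha,\beta)$ has a derivative $L(\alpha,\beta)$ that is polynomial in $\alpha,\beta$, with a uniform quadratic remainder. We have

$$L(\alpha,0)=I-\alpha\Pi H,\qquad L(0,\beta)=I+\beta(I-\Pi)H,$$

$$\Lambda:=L(\tau h,h)=I+h\operatorname{diag}(-\tau I,I)H+O(h^2).$$

As $\tau\to0$, $m$ eigenvalues of $\operatorname{diag}(-\tau I,I)H$ tend to those of $H_{yy}$. The others equal $-\tau(\lambda+o(1))$, where $\lambda$ ranges over the eigenvalues of $H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}$ [12]. By (R1), both of these symmetric matrices are invertible. So, for small $\tau$ and then small $h$, the spectral radius of $\Lambda$ is below $1$ at good points and above $1$ at bad points. We may also assume that every $L$ and its inverse have norm at most $2$.

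Let $T$ be the product of the derivatives of the $d$ random steps. For fixed $N$, and $z$ close enough to $z^*$,

$$\Delta(z)=\tfrac12\,\mathbb E\log\|\Lambda^NTv\|+O(1),\qquad v=\frac{z-z^*}{\|z-z^*\|},\tag{5}$$

where the $O(1)$ does not depend on $N$. At a good point, (5) tends to $-\infty$ uniformly in $v$ as $N\to\infty$.

*Bad points.* Let $u\in\mathbb C^d$ be a unit vector with $u'\Lambda=\lambda u'$ and $|\lambda|>1$. For a real unit vector $v$, the quantity $u'Tv$ is a polynomial in the random step sizes. We show that it is not identically zero.

Otherwise, setting step sizes to zero and extracting coefficients shows that $u'$ annihilates $Rv$ for every product $R$ of at most $d$ factors $\Pi H$ and $(I-\Pi)H$. The spans of these vectors grow with the number of factors until they become invariant. So they span a nonzero subspace invariant under both factors. This subspace is invariant under their sum $H$, hence under $H^{-1}$, hence under $\Pi$. By (R1) it is $\mathbb R^d$, contradicting $u\ne0$.

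A nonzero polynomial vanishes with probability zero. By compactness of the unit sphere, for each $\delta>0$ there is $\eta>0$ such that $\Pr(|u'Tv|\le\eta)\le\delta$ for all unit $v$. Also,

$$\|\Lambda^NTv\|\ge|\lambda|^N|u'Tv|\qquad\text{and}\qquad\|\Lambda^NTv\|\ge2^{-N-d}.$$

For large $N$ we obtain

$$\mathbb E\log\|\Lambda^NTv\|\ge(1-\delta)(N\log|\lambda|+\log\eta)-\delta(N+d)\log2 .$$

With $\delta$ small, (5) tends to $+\infty$ uniformly in $v$ as $N\to\infty$.

*Large $z$.* Put $\|z\|_\tau^2=\|x\|^2/\tau+\|y\|^2$, with $\tau\le1$. As in (4), for small $h$ the step $(\tau h,h)$ satisfies

$$\|z^+\|_\tau^2\le(1-\mu\tau h)\|z\|_\tau^2+(2\nu+1)h .$$

Since $r$ is comparable to $\|z\|_\tau$ for large $z$, we get $\limsup_{\|z\|\to\infty}\Delta(z)\le O(1)-\mu\tau hN/4$.

*Conclusion.* Fix a large $N$. We can then choose $\varepsilon>0$ and $R>2^{d+N}\varepsilon$ with the following properties.

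- The set $\{r<\varepsilon\}$ is a disjoint union of small neighborhoods of the stationary points, and no round leads from one of them to another.
- We have $\Delta\ge1$ on the bad neighborhoods.
- We have $\Delta\le-1$ on the good neighborhoods and on $\{r>R\}$.

The chain can leave any of these regions only by entering the compact set $\mathcal K=\{\varepsilon\le r\le R\}$.

By Azuma's inequality, there is $\varepsilon_1>0$ such that, from a point of a good neighborhood with $r<\varepsilon_1$, the chain never leaves that neighborhood with probability at least $1/2$. By (R2) and Euler's method, such a point can be reached from every point of $\mathcal K$ using the random steps alone. Zero steps can be added to complete a round. By continuity and compactness, this happens within a bounded number of rounds, with probability bounded below on $\mathcal K$. Hence $\mathcal K$ is visited only finitely often, almost surely.

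The chain therefore ends up staying in one region. Apply the strong law for martingales with bounded increments to $\log r$. In a bad neighborhood it would give $r\to\infty$, and in $\{r>R\}$ it would give $r\to0$. Both are impossible. In a good neighborhood it gives $r\le e^{-j/2}$ at the start of round $j$, for all large $j$. There $\|z-z^*\|\le Cr$, and rounds have bounded length, so the whole sequence converges linearly to $z^*$. ■
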